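\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\deq}{\triangleq}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\sX}{\mathsf{X}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\bdelta}{\boldsymbol{\delta}}
\newcommand{\ES}{\mathrm{ES}}
\newcommand{\CP}{\mathrm{CP}}
\newcommand{\MD}{\mathrm{MD}}
\newcommand{\SI}{\mathrm{SI}}
\newcommand{\TM}{\widetilde{\mathrm{T}}}
\newcommand{\tW}{\widetilde{W}}

\title{Gaussian Concentration from Conditional Variance Bounds:\\
an Adaptive Martingale Method on Finite Product Spaces}
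\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Poincar\'e inequality is often the only functional inequality available for a family of dependent random variables, and in general it yields exponential tails and no more. We show that, on the discrete cube, it yields Gaussian tails once it is stable under conditioning. Let $\mu$ be a probability measure on $\{0,1\}^n$ such that $\mu$, and every measure obtained from it by fixing some coordinates, satisfies the Efron--Stein inequality with constant $K$. Then $\mu$ satisfies McDiarmid's inequality, Talagrand's convex distance inequality and Marton's transportation inequality with constants of order $K^2$, as well as an exponential Efron--Stein inequality for functions with small increments. Nothing else is assumed about the interactions, the support or the marginals of $\mu$. For arbitrary finite alphabets we obtain a necessary and sufficient condition: Marton's inequality holds for all restrictions of $\mu$ to product sets if and only if a convex Poincar\'e inequality does, with a loss in the constant that is at most quadratic. The proofs use martingales in which the next coordinate to be revealed depends on the values seen so far.
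\end{abstract}

\section{Introduction}

For independent random variables, concentration inequalities come at two levels. The Efron--Stein inequality bounds the variance of a function by its sensitivity to the individual arguments. The inequalities of McDiarmid, Talagrand \cite{Tal95}, Marton \cite{Mar96}, and Boucheron, Lugosi and Massart \cite{BLM03} turn similar information into Gaussian tails. Both levels are treated in \cite{BLM13}.

Without independence, the first level remains fairly accessible. An Efron--Stein inequality is a spectral gap estimate for the Gibbs sampler, so it can be proved by coupling \cite{Wu06}, by Bochner identities \cite{BCDP06,GJM26}, or by trickle-down arguments \cite{CCCYZ25}. Results at the second level have asked for more. The transportation method \cite{Mar96,Sam00,Mar03} and the martingale method \cite{CCKR07,KR08} use couplings of conditional laws, Stein's method \cite{Cha05,Pau14} uses a Dobrushin condition, and the entropy method uses approximate tensorization of entropy \cite{CMT15} or a logarithmic Sobolev inequality. Kontorovich and Raginsky \cite{KR17} unified the martingale results by means of Wasserstein matrices. They observed that the martingale method seems to fall short of the other methods in the dependent setting, and they asked how this gap might be closed.

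We show that a variance inequality suffices, provided that it survives conditioning, and that the martingale method is the means of proving it. Suppose that a measure $\mu$ on $\{0,1\}^n$ and all of its conditional laws given subsets of the coordinates satisfy the Efron--Stein inequality with constant $K$. Then
\[
\PP_\mu\{f-\E_\mu f\ge t\}\le \exp\Big(-\frac{2t^2}{K^2\sum_i\delta_i(f)^2}\Big),
\qquad
\mu(E)\,\PP_\mu\{d_{\rm c}(X,E)\ge t\}\le \exp\Big(-\frac{t^2}{224K^2}\Big),
\]
where $\delta_i(f)$ is the oscillation of $f$ in the $i$th coordinate and $d_{\rm c}$ is the convex distance. Marton's inequality also holds, and so does the exponential Efron--Stein inequality for functions with small increments (Theorems~\ref{thm:mcd} and \ref{thm:ES}). As one application, we obtain these inequalities, with constants free of the degree, for the hard-core model on random regular graphs well beyond the uniqueness threshold.

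For arbitrary finite alphabets, we prove that three properties are equivalent when each is required of all restrictions of $\mu$ to product sets: Marton's inequality, a convex Poincar\'e inequality, and a bound on one-step martingale differences (Theorem~\ref{thm:equiv}). So whenever any method proves Marton's inequality for a class of measures closed under restriction, the martingale method proves it too, with at most a quadratic loss. If the alphabets are not binary and one may only fix coordinates, we need an extra hypothesis, either on the marginals or on the effect of fixing one coordinate (Theorem~\ref{thm:pin}).

A Poincar\'e inequality for a single measure gives exponential concentration \cite{GM83}; see \cite{AS19} for the convex version. The earlier results known to us that turn a uniform spectral gap into Gaussian tails pass through entropy, and they rely on the structure of the interaction. They cover finite-range lattice systems \cite{SZ92} and, under a lower bound on the marginals, spin systems of bounded degree \cite{CLV21,AJKPV24}. The closest is the recent theorem of Guo and Pan \cite{GP27}, which removes the degree bound for pairwise interactions. It keeps the lower bound on the marginals, and its explicit constant grows exponentially in the spectral independence parameter. Where these results apply, they give tensorization of entropy, which ours do not. Under our hypothesis, however, tensorization of entropy can fail (Example~\ref{ex:queue}).

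We borrow three ideas. Revealing the coordinates in an adaptive order, found by averaging, is due to Garbe and Vondr\'ak \cite{GV18}, who used it under negative regression. The fact that a spectral gap implies spectral independence is due to Anari, Jain, Koehler, Pham and Vuong \cite{AJKPV24}. The passage from dimension-free concentration to transportation is due to Gozlan \cite{Goz09}, and to Gozlan, Roberto, Samson and Tetali \cite{GRST17} for weak costs. To these we add a rule for choosing the next coordinate when the sensitivities are random, and a way of postponing coordinates that have a rare value of large influence.

Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:conc} describes the target inequalities and gives examples that explain our hypotheses. The adaptive martingale method is developed in Section~\ref{sec:method} and applied in Section~\ref{sec:apps}. Section~\ref{sec:open} lists open questions.

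\section{Preliminaries and notation}\label{sec:prelim}

\subsection{Product spaces and conditioning}

Let $T=\{1,\dots,n\}$ and $\sX=\prod_{i\in T}\sX_i$, where each $\sX_i$ is a finite set. The \emph{binary case} is $\sX=\{0,1\}^n$. We write $x^I=(x_i)_{i\in I}$, and $X$ denotes a random element of $\sX$ whose law is shown by a subscript.

Let $\mu$ be a probability measure on $\sX$. A \emph{pinning} of $\mu$ is a measure $\mu(\cdot\,|\,X^I=x^I)$ with $I\subseteq T$. A \emph{restriction} of $\mu$ is a measure $\mu(\cdot\,|\,X\in\prod_iB_i)$ with $B_i\subseteq\sX_i$. We condition only on events of positive probability and view the result as a measure on $\sX$. The measure $\mu$ is a pinning of itself, and every pinning is a restriction. In the binary case the two notions coincide. For a measure $\pi$, let $T_\pi$ be the set of $i$ for which $X_i$ is not $\pi$-a.s.\ constant.

\subsection{Oscillations and slopes}

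For $\beta\in[0,\infty)^T$, let $\rho_\beta(x,y)\deq\sum_i\beta_i\1\{x_i\ne y_i\}$. The Hamming metric is denoted by $\rho$, and the Euclidean norm on $\R^T$ by $|\cdot|$. For $f:\sX\to\R$, put
\[
\nabla_if(x)\deq f(x)-\min\big\{f(y):y^{T\setminus\{i\}}=x^{T\setminus\{i\}}\big\},
\qquad \delta_i(f)\deq\max_x\nabla_if(x),
\]
and let $\nabla f(x)$ and $\bdelta(f)$ be the corresponding vectors. We call $\alpha:\sX\to[0,\infty)^T$ a \emph{slope} of $f$ if
\[
f(x)-f(y)\le\rho_{\alpha(x)}(x,y),\qquad\forall x,y\in\sX .
\]
Any slope satisfies $\nabla_if\le\alpha_i$. For example, the restriction to $\{0,1\}^n$ of a convex $1$-Lipschitz function on $\R^n$ has a slope with $|\alpha|\le1$.

\begin{lemma}\label{lem:slope}
{\rm(a)} Let $F(y)=\max_s\{c_s-\rho_{\beta_s}(x_s,y)\}$, where $s$ ranges over a finite set, and let $s(y)$ attain the maximum. Then $y\mapsto\beta_{s(y)}$ is a slope of $F$.

{\rm(b)} Let $f$ have a slope with $|\alpha|\le1$, and let $\kappa>0$. Then there is a function $\tilde f$ with $0\le\tilde f-f\le1/(4\kappa)$ and with a slope $\tilde\alpha$ such that $|\tilde\alpha|\le1$ and $\tilde\alpha_i\le\kappa$ for all $i$.
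\end{lemma}

\begin{proof}
Part (a) follows from the triangle inequality for $\rho_{\beta_{s(y)}}$. For (b), let $\beta_i(x)=\min\{\alpha_i(x),\kappa\}$ and $\tilde f(y)=\max_x\{f(x)-\rho_{\beta(x)}(x,y)\}$. Part (a) provides the slope, and the choice $x=y$ gives $\tilde f\ge f$. Finally,
$f(x)-\rho_{\beta(x)}(x,y)-f(y)\le\sum_i(\alpha_i(x)-\kappa)_+\le|\alpha(x)|^2/(4\kappa)$.
\end{proof}

\subsection{Couplings and transportation costs}

For probability measures $\nu,\nu'$ on $\sX$, the Wasserstein distance and Marton's cost are
\[
W(\nu,\nu')\deq\min_{\mathbf P}\E_{\mathbf P}\,\rho(X,Y),
\qquad
\tW(\nu,\nu')\deq\min_{\mathbf P}\Big(\E_\nu\sum_{i\in T}\mathbf P\{X_i\ne Y_i\,|\,X\}^2\Big)^{1/2},
\]
where $\mathbf P$ ranges over the couplings of $X\sim\nu$ and $Y\sim\nu'$. If $\alpha$ is a slope of $f$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:weakdual}
\E_\nu f-\E_{\nu'}f\le\big(\E_\nu|\alpha|^2\big)^{1/2}\,\tW(\nu,\nu').
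\end{equation}
We write $D(\nu\|\mu)$ for the relative entropy, with natural logarithms.

\subsection{Variance inequalities and martingale differences}

For a probability measure $\pi$ on $\sX$ and a point $x$ in its support, let
\[
V_i^\pi f(x)\deq\E_\pi\big[(f(x)-f(X))_+^2\,\big|\,X^{T\setminus\{i\}}=x^{T\setminus\{i\}}\big],
\]
and set $V_i^\pi f=0$ off the support. Then $V^\pi_if\le(\nabla_if)^2$ and $\E_\pi V_i^\pi f=\E_\pi\Var_\pi(f\,|\,X^{T\setminus\{i\}})$. In the binary case, it follows that
\begin{equation}\label{eq:binary}
\E_\pi V_i^\pi f\le\delta_i(f)^2\,\E_\pi\Var_\pi(X_i\,|\,X^{T\setminus\{i\}})\le\delta_i(f)^2\Var_\pi X_i .
\end{equation}
If $X_i$ is the first coordinate revealed, the first martingale difference of $f$ is $\E_\pi[f|X_i]-\E_\pi f$. We add up the variances of these differences over all choices of $i$:
\[
\cM_\pi(f)\deq\sum_{i\in T}\Var_\pi\big(\E_\pi[f\,|\,X_i]\big).
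\]
This is a nonnegative quadratic form, so $\cM_\pi(f\pm g)\le2\cM_\pi(f)+2\cM_\pi(g)$.

We consider four properties of $\pi$. Each is required for all functions $f$, all slopes $\alpha$ of $f$, and all functions $\phi_i:\sX_i\to\R$:
\begin{align*}
\ES(K):&\quad \Var_\pi f\le K\textstyle\sum_i\E_\pi V_i^\pi f &&\text{(Efron--Stein, with $K\ge1$)},\\
\CP(P):&\quad \Var_\pi f\le P\,\E_\pi|\alpha|^2 &&\text{(convex Poincar\'e)},\\
\MD(A):&\quad \cM_\pi(f)\le A\,\E_\pi|\alpha|^2 &&\text{(martingale differences)},\\
\SI(\eta):&\quad \Var_\pi\textstyle\sum_i\phi_i(X_i)\le\eta\sum_i\Var_\pi\phi_i(X_i) &&\text{(spectral independence \cite{ALO20})}.
\end{align*}
Product measures satisfy $\ES(1)$. In general, $\ES(K)$ says that the Gibbs sampler, run at rate one at each site, has spectral gap at least $1/K$. The implication from $\ES$ to $\SI$ below is that of \cite{AJKPV24}.

\begin{lemma}\label{lem:SI}
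{\rm(a)} $\SI(\eta)$ implies $\cM_\pi(f)\le\eta\Var_\pi f$ for all $f$.

{\rm(b)} $\ES(K)$ implies $\SI(K)$ and $\CP(K)$.

{\rm(c)} $\CP(P)$ implies $\SI(2P)$ and $\MD(2P^2)$.

{\rm(d)} $\MD(A)$ implies $\cM_\pi(\sum_i\phi_i(X_i))\le2A\sum_i\Var_\pi\phi_i(X_i)$ for all $\phi_i$.
\end{lemma}

\begin{proof}
(a) With $\phi_i(X_i)=\E_\pi[f|X_i]$, we have
$\cM_\pi(f)=\Cov_\pi(f,\sum_i\phi_i)\le(\Var_\pi f)^{1/2}(\eta\cM_\pi(f))^{1/2}$.

(b) For $f=\sum_j\phi_j(X_j)$, we have $\E_\pi V_i^\pi f=\E_\pi\Var_\pi(\phi_i|X^{T\setminus\{i\}})\le\Var_\pi\phi_i$. The second claim follows from $V_i^\pi f\le\alpha_i^2$.

(c), (d) Center each $\phi_i$, and split it into positive and negative parts $\phi_i^\pm$. The function $\sum_i\phi_i^\pm(x_i)$ has the slope $(\phi_i^\pm(x_i))_{i\in T}$, and $\E_\pi(\phi_i^+)^2+\E_\pi(\phi_i^-)^2=\Var_\pi\phi_i$. Applying the hypothesis to these two functions gives $\SI(2P)$ in case (c), and it proves (d). The rest of (c) follows from (a).
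\end{proof}

\section{Concentration of measure and variance bounds}\label{sec:conc}

A function $f$ is \emph{$S$-subgaussian} under $\mu$ if
\[
\psi_f(\lambda)\deq\log\E_\mu e^{\lambda(f-\E_\mu f)}\le S\lambda^2/2,\qquad\forall\lambda\in\R .
\]
By the variational formula for relative entropy, such a function satisfies
\begin{equation}\label{eq:DV}
|\E_\nu f-\E_\mu f|\le\sqrt{2S\,D(\nu\|\mu)},\qquad\forall\nu\ll\mu .
\end{equation}
We will also use the evident fact that
\begin{equation}\label{eq:approx}
0\le\tilde f-f\le\varepsilon\quad\Longrightarrow\quad\psi_f(\lambda)\le\psi_{\tilde f}(\lambda)+|\lambda|\varepsilon .
\end{equation}

We say that $\mu$ satisfies \emph{Marton's inequality} $\TM(S)$ if
\[
\tW(\nu,\nu')\le\sqrt{2S\,D(\nu\|\mu)}+\sqrt{2S\,D(\nu'\|\mu)},\qquad\forall\nu,\nu'\ll\mu .
\]
Product measures satisfy $\TM(1)$ \cite{Mar96}. We recall two standard consequences. The \emph{convex distance} from $x$ to a nonempty set $E$ is $d_{\rm c}(x,E)\deq\max_{|\beta|\le1}\min_{y\in E}\rho_\beta(x,y)$. It has a slope of norm at most one, given by the maximizing $\beta$. Apply \eqref{eq:weakdual} to it, with $\nu$ and $\nu'$ equal to $\mu$ conditioned on $\{d_{\rm c}(\cdot,E)\ge t\}$ and on $E$. Then $\TM(S)$ yields Talagrand's inequality
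\begin{equation}\label{eq:tal}
\mu(E)\,\PP_\mu\{d_{\rm c}(X,E)\ge t\}\le e^{-t^2/(4S)},\qquad t\ge0 .
\end{equation}
Taking one of the two measures to be $\mu$ gives, for any $f$ with slope $\alpha$ and any $t>0$,
\begin{equation}\label{eq:tails}
\PP_\mu\{f\ge\E_\mu f+t\}\le e^{-t^2/(2S\max|\alpha|^2)},
\qquad
\PP_\mu\{f\le\E_\mu f-t\}\le e^{-t^2/(2S\,\E_\mu|\alpha|^2)} .
\end{equation}
The following converse is a form of the argument in \cite{Goz09,GRST17}. We include the proof to fix the constant.

\begin{lemma}\label{lem:gozlan}
Suppose that, for every $N$, each function on $\sX^N$ with a slope of norm at most one is $S$-subgaussian under $\mu^{\otimes N}$. Here $\sX^N$ is viewed as a product of $nN$ alphabets. Then $\mu$ satisfies $\TM(S)$.
\end{lemma}

\begin{proof}
Fix $\nu,\nu'\ll\mu$. We have $\tW(\nu,\nu')=\min_{\mathbf P}\max_\alpha\E_{\mathbf P}\,\rho_{\alpha(X)}(X,Y)$, where $\alpha\ge0$ vanishes off the support of $\nu$ and $\E_\nu|\alpha|^2\le1$. The minimax theorem and Kantorovich duality provide such an $\alpha$ and functions $g,h$ with
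\[
g(x)-h(y)\le\rho_{\alpha(x)}(x,y)\quad\forall x,y,\qquad\tW(\nu,\nu')=\E_\nu g-\E_{\nu'}h .
\]
Fix $\varepsilon>0$, and let $G$ be the set of $(x^{(1)},\dots,x^{(N)})$ with $\sum_k|\alpha(x^{(k)})|^2\le(1+\varepsilon)N$. By the law of large numbers, $\nu^{\otimes N}(G)\to1$. Define
\[
F(y^{(1)},\dots,y^{(N)})\deq\max_{G}\sum_{k=1}^N\Big(g(x^{(k)})-\rho_{\alpha(x^{(k)})}(x^{(k)},y^{(k)})\Big).
\]
Then $F\le\sum_kh(y^{(k)})$ everywhere, $F\ge\sum_kg(y^{(k)})$ on $G$, and $\max|F|=O(N)$. Hence
\[
\E_{\nu^{\otimes N}}F-\E_{\nu'^{\otimes N}}F\ge N\,\tW(\nu,\nu')-o(N).
\]
By Lemma~\ref{lem:slope}(a) and the hypothesis, $F$ is $(1+\varepsilon)NS$-subgaussian under $\mu^{\otimes N}$. By \eqref{eq:DV}, the left side is at most
$N\sqrt{2(1+\varepsilon)S}\,\big(\sqrt{D(\nu\|\mu)}+\sqrt{D(\nu'\|\mu)}\big)$. Divide by $N$, let $N\to\infty$, and then let $\varepsilon\to0$.
\end{proof}

\subsection{The limits of variance bounds}

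The next three examples, all on $\{0,1\}^n$, explain the form of our results. They are not used in the proofs. Write $k(x)=\sum_ix_i$.

\begin{example}[Conditioning cannot be dropped]
Let $n$ be a large multiple of $4$, and let $\mu(x)\propto\binom n{k(x)}^{-1}e^{-k(x)/\sqrt n}$ on $\{n/2\le k(x)\le3n/4\}$. Then $k(X)$ exceeds its mean by $n/8$ with probability $e^{-O(\sqrt n)}$, so there is no dimension-free McDiarmid inequality. Yet $\mu$ satisfies $\ES(K)$ with an absolute $K$. Indeed, neighbors in the support have comparable masses, so $\sum_i\E_\mu V_i^\mu f$ is comparable to the sum $\mathcal D$ of $\mu(x)(f(x)-f(y))^2$ over such neighbors. The truncated geometric law of $k(X)$ has Poincar\'e constant $O(n)$, and each increment of $\E_\mu[f|k]$ is an average over at least $n/4$ edges per point. So $\Var_\mu\E_\mu[f|k]=O(\mathcal D)$. The spectral gap of the Bernoulli--Laplace model \cite{DS87} gives $\E_\mu\Var_\mu(f|k)=O(\mathcal D)$, because an exchange of two coordinates consists of two flips within the support and each edge is used by $O(n)$ exchanges.
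\end{example}

\begin{example}[The slope must depend on the point]
Let $\mu$ give mass $1/n$ to $(1,\dots,1)$ and the rest to $(0,\dots,0)$. Every pinning $\pi$ satisfies $\Var_\pi f\le|\bdelta(f)|^2$ for all $f$. However, $k(X)=n$ with probability $1/n$.
\end{example}

\begin{example}[Entropy need not tensorize]\label{ex:queue}
Let $\mu$ be supported on the words $1^k0^{n-k}$, $0\le k\le n$, with masses proportional to $2^{-k}$. A pinning confines $k$ to an interval. On that interval, the Gibbs sampler steps up at rate $1/3$ and down at rate $2/3$, so its gap is at least $(\sqrt{2/3}-\sqrt{1/3})^2$. Thus all pinnings satisfy $\ES(18)$. For the point mass $\nu$ at $(1,\dots,1)$, however, $D(\nu\|\mu)\ge n\log2$, while the single-site conditional relative entropies add up to $\log3$. So the constant in the approximate tensorization of entropy is at least of order $n$. Note also that $k(X)$ has geometric tails, although $\sum_iV_i^\mu k\le1$.
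\end{example}

\section{The adaptive martingale method}\label{sec:method}

In \cite{KR17}, the coordinates are revealed in a fixed order, and each martingale difference is bounded in the worst case. A variance inequality gives no such bound for any particular coordinate. It does bound the sum $\cM_\pi(f)$, however, so at every stage some coordinate is safe to reveal. We begin with the simplest use of this observation, which should be compared with \cite{GV18}.

\begin{theorem}\label{thm:mcd}
Let $\sX=\{0,1\}^n$, and suppose that every pinning of $\mu$ satisfies $\ES(K)$. Then, for every $f$ and every $t>0$,
\[
\PP_\mu\big\{f-\E_\mu f\ge t\big\}\le\exp\Big(-\frac{2t^2}{K^2|\bdelta(f)|^2}\Big).
\]
\end{theorem}

\begin{proof}
We show by induction on $|T_\pi|$ that every pinning $\pi$ satisfies
\[
\log\E_\pi e^{\lambda(f-\E_\pi f)}\le\frac{\lambda^2K^2}8\sum_{i\in T_\pi}\delta_i(f)^2 .
\]
This is clear if $T_\pi$ is empty. Otherwise, put $\Delta_i=\E_\pi[f|X_i=1]-\E_\pi[f|X_i=0]$ for $i\in T_\pi$. By Lemma~\ref{lem:SI}(a),(b) and \eqref{eq:binary},
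\[
\sum_{i\in T_\pi}\Delta_i^2\Var_\pi X_i=\cM_\pi(f)\le K\Var_\pi f\le K^2\sum_{i\in T_\pi}\delta_i(f)^2\Var_\pi X_i .
\]
So $|\Delta_i|\le K\delta_i(f)$ for some $i\in T_\pi$. Apply the induction hypothesis conditionally on $X_i$, and then apply Hoeffding's lemma to $\E_\pi[f|X_i]$, whose range has length $|\Delta_i|$. This completes the induction, and the Chernoff bound finishes the proof.
\end{proof}

For a product measure we may take $K=1$, and we recover McDiarmid's inequality with its optimal constant.

Inequalities of Talagrand's type are harder to reach, because the sensitivity of $f$ to $X_i$ is then a random variable $v_i(X)$, and only $\sum_iv_i$ is under control. If we reveal a coordinate on the strength of its expected sensitivity, the value we see may move that sensitivity to other coordinates, and we may pay for it many times over. We therefore measure the remaining sensitivity by an exponential moment, and we choose the coordinate using the associated tilted measure.

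Given functions $v_i:\sX\to[0,\infty)$ and a set $U\subseteq T$, define
\[
v_U\deq\sum_{i\in U}v_i,\qquad
\Psi_\pi(U)\deq\frac12\log\E_\pi e^{16v_U},\qquad
u_i=u_i(\pi,U)\deq\frac{\E_\pi[v_ie^{16v_U}]}{\E_\pi e^{16v_U}} .
\]

\begin{lemma}\label{lem:step}
Suppose that $0\le v_i\le1/16$ for all $i$. Then the following hold for all $\pi$ and $U$.

{\rm(a)} $\E_\pi v_U\le\sum_{i\in U}u_i$.

{\rm(b)} $\Psi_\pi(U\setminus\{i\})\le\Psi_\pi(U)-4u_i$ for every $i\in U$.

{\rm(c)} If $i\in T$ and $\zeta$ is a function of $X_i$, then
\[
\log\E_\pi\exp\big(\zeta+\Psi_{\pi(\cdot|X_i)}(U)\big)\le\tfrac12\log\E_\pi e^{2\zeta}+\Psi_\pi(U).
\]

{\rm(d)} If $\E_\pi\xi=0$ and $|\xi|\le1/2$ a.s., then $\frac12\log\E_\pi e^{2\xi}\le2\E_\pi\xi^2$.
\end{lemma}

\begin{proof}
Part (a) says that $\Cov_\pi(v_U,e^{16v_U})\ge0$, which holds because both are increasing functions of $v_U$. For (b), the bound $e^{-s}\le1-s/2$ on $[0,1]$ gives
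\[
\E_\pi e^{16(v_U-v_i)}\le\E_\pi\big[(1-8v_i)e^{16v_U}\big]=(1-8u_i)\,\E_\pi e^{16v_U}.
\]
The expectation on the left of (c) is $\E_\pi\big[e^\zeta\,\E_\pi[e^{16v_U}|X_i]^{1/2}\big]$, so (c) is the Cauchy--Schwarz inequality. Part (d) follows from $e^s\le1+s+s^2$ for $|s|\le1$.
\end{proof}

Our aim is the estimate
\begin{equation}\label{eq:master}
\psi_f(\lambda)\le\frac12\log\E_\mu\exp\Big(16\lambda^2\sum_{i\in T}v_i\Big).
\end{equation}
We first prove it for general alphabets, assuming that martingale differences of small variance are bounded.

\begin{theorem}\label{thm:jumps}
Let $f:\sX\to\R$, let $v_i:\sX\to[0,c^2]$, and let $B\ge c>0$. Suppose that, for every pinning $\pi$ of $\mu$:

{\rm(i)} $\cM_\pi(f)\le\sum_{i\in T_\pi}\E_\pi v_i$;

{\rm(ii)} whenever $\xi_i\deq\E_\pi[f|X_i]-\E_\pi f$ satisfies $\E_\pi\xi_i^2\le c^2$, it satisfies $|\xi_i|\le B$ a.s.

\noindent Then \eqref{eq:master} holds for $|\lambda|\le1/(4B)$.
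\end{theorem}

\begin{proof}
Replacing $f,v_i,c,B$ by $\lambda f,\lambda^2v_i,|\lambda|c,|\lambda|B$, we may assume that $\lambda=1$ and $c\le B\le1/4$. We prove by induction on $|U|$ that
\[
\log\E_\pi e^f\le\E_\pi f+\Psi_\pi(U)
\]
for every pinning $\pi$ and every $U\supseteq T_\pi$. If $U$ is empty, then $\pi$ is a point mass and equality holds. Otherwise, (i) and Lemma~\ref{lem:step}(a) give $\sum_{i\in U}\E_\pi\xi_i^2\le\sum_{i\in U}u_i$. Choose $i\in U$ with $\E_\pi\xi_i^2\le u_i$. Since $u_i\le c^2$, (ii) gives $|\xi_i|\le1/4$. By the induction hypothesis and parts (c), (d), (b) of the lemma,
\begin{align*}
\log\E_\pi e^f&\le\E_\pi f+\log\E_\pi\exp\big(\xi_i+\Psi_{\pi(\cdot|X_i)}(U\setminus\{i\})\big)\\
&\le\E_\pi f+2u_i+\Psi_\pi(U)-4u_i .
\end{align*}
This completes the induction. Now take $\pi=\mu$ and $U=T$.
\end{proof}

Condition (ii) can fail when a coordinate has a rare value that moves the conditional mean a long way. In the binary case we can do without it. When the selected coordinate has such a value, we postpone revealing it, and we add to the function a small penalty for taking that value. The penalty is cheap because the value is rare. Its removal later pays for revealing the coordinate.

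\begin{theorem}\label{thm:master}
Let $\sX=\{0,1\}^n$, let $f:\sX\to\R$, let $v_i:\sX\to[0,c^2]$ with $c>0$, and let $\eta\ge1$. Suppose that every pinning $\pi$ of $\mu$ satisfies
\begin{align}
\cM_\pi(f)&\le\sum_{i\in T}\min\big\{\E_\pi v_i,\;c^2\Var_\pi X_i\big\},\label{eq:M1}\\
\cM_\pi\Big(\sum_{i\in T}\ell_iX_i\Big)&\le\eta^2\sum_{i\in T}\ell_i^2\Var_\pi X_i,\qquad\forall\ell\in\R^T.\label{eq:M2}
\end{align}
Then \eqref{eq:master} holds for $|\lambda|\le1/(20\eta c)$.
\end{theorem}

\begin{proof}
After rescaling as before, we may assume that $\lambda=1$ and $c\le1/(20\eta)$. In particular, Lemma~\ref{lem:step} applies. Put $\gamma\deq1/(24\eta^2)$.

A \emph{state} consists of a pinning $\pi$, disjoint sets $U,R\subseteq T$ with $T_\pi\subseteq U\cup R$, and a value $a_j\in\{0,1\}$ for each $j\in R$. The set $R$ holds the postponed coordinates. For a given state, let
\[
I_j\deq\1\{X_j=a_j\},\qquad g\deq f+\gamma\sum_{j\in R}I_j .
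\]
We claim that every state satisfies
\begin{equation}\label{eq:claim}
\log\E_\pi e^f\le\E_\pi g+\Psi_\pi(U).
\end{equation}
The theorem is the case $\pi=\mu$, $U=T$, $R=\varnothing$. We use induction on $2|U|+|R|$. If this number is zero, then $\pi$ is a point mass and equality holds. If some coordinate in $U\cup R$ is a.s.\ constant, deleting it produces a smaller state and does not increase the right side of \eqref{eq:claim}. We may therefore assume that $U\cup R=T_\pi\ne\varnothing$. For $i\in T_\pi$, set
\[
s_i\deq\Var_\pi X_i>0,\qquad
\Delta_i\deq\E_\pi[g|X_i=1]-\E_\pi[g|X_i=0],\qquad
\xi_i\deq\E_\pi[g|X_i]-\E_\pi g .
\]
Thus $\xi_i=\Delta_i(X_i-\E_\pi X_i)$ and $\E_\pi\xi_i^2=s_i\Delta_i^2$. The function $g-f$ is affine, with coefficients $\pm\gamma$ on $R$ and zero elsewhere. By \eqref{eq:M1}, \eqref{eq:M2} and Lemma~\ref{lem:step}(a),
\[
\sum_{i\in U\cup R}s_i\Delta_i^2=\cM_\pi(g)\le2\cM_\pi(f)+2\cM_\pi(g-f)
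\le\sum_{i\in U}2u_i+\sum_{i\in R}2(c^2+\eta^2\gamma^2)s_i .
\]
Some term on the left is at most the corresponding term on the right. So one of the following three cases occurs.

\smallskip
\emph{Case 1: some $i\in U$ has $s_i\Delta_i^2\le2u_i$ and $|\Delta_i|\le1/2$.} We reveal $X_i$. Apply the induction hypothesis to the states $(\pi(\cdot|X_i),U\setminus\{i\},R)$. Since $|\xi_i|\le1/2$, parts (c), (d), (b) of Lemma~\ref{lem:step} give
\begin{align*}
\log\E_\pi e^f&\le\E_\pi g+\log\E_\pi\exp\big(\xi_i+\Psi_{\pi(\cdot|X_i)}(U\setminus\{i\})\big)\\
&\le\E_\pi g+2s_i\Delta_i^2+\Psi_\pi(U)-4u_i\;\le\;\E_\pi g+\Psi_\pi(U).
\end{align*}

\emph{Case 2: some $i\in U$ has $s_i\Delta_i^2\le2u_i$ and $|\Delta_i|>1/2$.} We postpone $X_i$. Let $a_i$ be a value of probability $p\le1/2$. Then $p\le2s_i\le8s_i\Delta_i^2\le16u_i$. The induction hypothesis for the state $(\pi,U\setminus\{i\},R\cup\{i\})$ and Lemma~\ref{lem:step}(b) give
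\[
\log\E_\pi e^f\le\E_\pi g+\gamma p+\Psi_\pi(U\setminus\{i\})\le\E_\pi g+\Psi_\pi(U)+(16\gamma-4)u_i ,
\]
and $16\gamma<4$.

\smallskip
\emph{Case 3: some $i\in R$ has $\Delta_i^2\le2(c^2+\eta^2\gamma^2)$.} We reveal $X_i$ and remove its penalty. The induction hypothesis for the states $(\pi(\cdot|X_i),U,R\setminus\{i\})$ and Lemma~\ref{lem:step}(c) give
\[
\log\E_\pi e^f\le\E_\pi g+\tfrac12\log\E_\pi e^{2(\xi_i-\gamma I_i)}+\Psi_\pi(U).
\]
Let $p=\E_\pi I_i$. Then $\xi_i-\gamma I_i=\theta(I_i-p)-\gamma p$, where $\theta=\pm\Delta_i-\gamma$. Our choice of constants gives
\[
\theta^2\le2\Delta_i^2+2\gamma^2\le4c^2+6\eta^2\gamma^2\le\frac1{100\eta^2}+\frac\gamma4\le\frac\gamma2 .
\]
In particular $|\theta|\le1/2$, and Lemma~\ref{lem:step}(d) yields
\[
\tfrac12\log\E_\pi e^{2(\xi_i-\gamma I_i)}\le2\theta^2p(1-p)-\gamma p\le0 .
\]
This proves \eqref{eq:claim} in all three cases.
\end{proof}

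\begin{remark}
The hypotheses of Theorem~\ref{thm:master} involve only second moments, and only those of $f$ and of linear functions. They do not refer to a Markov chain or to a coupling.
\end{remark}

\section{Applications of the adaptive method}\label{sec:apps}

\subsection{Concentration inequalities under a conditional spectral gap}

\begin{theorem}\label{thm:ES}
Let $\sX=\{0,1\}^n$, and suppose that every pinning of $\mu$ satisfies $\ES(K)$.

{\rm(a)} If $\max_i\delta_i(f)\le\kappa$ and $|\lambda|\le1/(20K^2\kappa)$, then
\[
\log\E_\mu e^{\lambda(f-\E_\mu f)}\le\frac12\log\E_\mu\exp\Big(16K^2\lambda^2\sum_{i\in T}V_i^\mu f\Big).
\]

{\rm(b)} If $|\nabla f|\le1$ on $\sX$, then $f$ is $56K^2$-subgaussian.

{\rm(c)} The measure $\mu$ satisfies $\TM(56K^2)$. In particular, \eqref{eq:tal} and \eqref{eq:tails} hold with $S=56K^2$.
\end{theorem}

\begin{proof}
(a) Let $\pi$ be a pinning. By Lemma~\ref{lem:SI}(a),(b), condition \eqref{eq:M2} holds with $\eta=K$, and $\cM_\pi(f)\le K^2\sum_i\E_\pi V_i^\pi f$. If $i$ is pinned, then $V_i^\pi f=0$. If not, then $V_i^\pi f=V_i^\mu f$ on the support of $\pi$. Together with \eqref{eq:binary}, this gives \eqref{eq:M1} with $v_i=K^2V_i^\mu f$ and $c=K\kappa$. Now apply Theorem~\ref{thm:master}.

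(b) If $\rho(x,y)=d\ge1$, then $\nabla_if(y)\le d^{-1/2}$ for some $i$ with $x_i\ne y_i$. Flipping that coordinate of $y$ and repeating, we obtain $f(y)-f(x)\le\sum_{k\le d}k^{-1/2}\le2\sqrt d$. Fix $\lambda\ne0$, let $\kappa=1/(20K^2|\lambda|)$, and put
\[
\tilde f(x)\deq\max_y\{f(y)-\kappa\rho(x,y)\}.
\]
Then $\delta_i(\tilde f)\le\kappa$ and $0\le\tilde f-f\le\max_d(2\sqrt d-\kappa d)\le1/\kappa$. Let $y$ attain the maximum at $x$. Flipping the $i$th coordinate of both points preserves their distance, so $\nabla_i\tilde f(x)\le\nabla_if(y)$. Hence $\sum_iV_i^\mu\tilde f\le1$. By (a) and \eqref{eq:approx},
\[
\psi_f(\lambda)\le8K^2\lambda^2+|\lambda|/\kappa=28K^2\lambda^2 .
\]

(c) A pinning of $\mu^{\otimes N}$ is a product of $N$ pinnings of $\mu$. It satisfies $\ES(K)$, by the classical Efron--Stein inequality for the $N$ independent blocks followed by $\ES(K)$ within each block. So (b) applies to $\mu^{\otimes N}$. Since $|\nabla F|\le|\alpha|$ for any slope $\alpha$ of $F$, Lemma~\ref{lem:gozlan} gives the claim.
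\end{proof}

Part (a) is an analog of the exponential Efron--Stein inequality of \cite{BLM03}. Example~\ref{ex:queue} shows that some restriction on $\lambda$ is needed there.

As an illustration, consider the hard-core model on a graph $G$ with vertex set $T$. Here $\mu(x)\propto z^{\sum_ix_i}$ on the indicator vectors of independent sets, and $z>0$ is the fugacity. Let $\lambda_{\min}(G)$ be the least eigenvalue of the adjacency matrix, and suppose that, for some $\varepsilon\in(0,1)$,
\begin{equation}\label{eq:hc}
\lambda_{\min}(G)\ge-1-\frac{1-\varepsilon}z .
\end{equation}
Chen, Chen, Chen, Yin and Zhang proved that $\mu$ then satisfies $\ES((1+z)/\varepsilon)$ \cite[Theorem~1.9, Example~1.12 and Eq.~(7)]{CCCYZ25}; see also \cite{GJM26}. Apart from constant coordinates, a pinning of $\mu$ is the hard-core model on an induced subgraph. By eigenvalue interlacing, that subgraph again satisfies \eqref{eq:hc}. This gives the following.

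\begin{corollary}
Under \eqref{eq:hc}, the hard-core model satisfies the conclusions of Theorems~\ref{thm:mcd} and \ref{thm:ES} with $K=(1+z)/\varepsilon$, whatever the size and the degrees of $G$.
\end{corollary}

By Friedman's theorem \cite{Fri08}, this applies with high probability to a large random $d$-regular graph when $z\le(1-\varepsilon)/(2\sqrt d)$. Both the Dobrushin condition and uniqueness on the tree end at $z$ of order $1/d$. Since line graphs have $\lambda_{\min}\ge-2$, the corollary also covers random matchings of any simple graph with $z\le1-\varepsilon$. In both examples the marginals can be arbitrarily small as the degrees grow, so it matters that our constants do not involve them.

\subsection{A necessary and sufficient condition for Marton's inequality}

We now allow arbitrary finite alphabets and replace $\ES$ by the weaker property $\CP$. The latter can hold even when the Gibbs sampler cannot move, as on a slice of the cube.

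\begin{theorem}\label{thm:equiv}
Let $\mu$ be any probability measure on a finite product space. Let $P$, $S$ and $A$ be the smallest constants such that all restrictions of $\mu$ satisfy $\CP(P)$, $\TM(S)$ and $\MD(A)$, respectively. Then
\[
P\;\le\;S\;\le\;384\,A\;\le\;768\,P^2 .
\]
In the binary case, $S\le96A$.
\end{theorem}

\begin{proof}
The bound $A\le2P^2$ is Lemma~\ref{lem:SI}(c). To see that $P\le S$, let $\pi$ be a restriction, let $f$ have slope $\alpha$, and put $\nu_\varepsilon=(1-\varepsilon(f-\E_\pi f))\pi$ for small $\varepsilon>0$. By \eqref{eq:weakdual},
\[
\varepsilon\Var_\pi f=\E_\pi f-\E_{\nu_\varepsilon}f\le\big(2S\,\E_\pi|\alpha|^2\,D(\nu_\varepsilon\|\pi)\big)^{1/2}.
\]
Since $D(\nu_\varepsilon\|\pi)=\frac12\varepsilon^2\Var_\pi f+O(\varepsilon^3)$, letting $\varepsilon\to0$ gives $\CP(S)$. It remains to bound $S$ in terms of $A$.

\smallskip
\emph{Step 1: in the binary case, if all pinnings of $\mu$ satisfy $\MD(A)$, then every $f$ with a slope of norm at most one is $96A$-subgaussian.}

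We may assume that $\mu$ is not a point mass. Then some event $\{X_i=a\}$ has probability $p\in(0,1/2]$. Applying $\MD(A)$ to its indicator gives $p(1-p)\le Ap$, so $A\ge1/2$. By Lemma~\ref{lem:SI}(d), condition \eqref{eq:M2} holds with $\eta=\sqrt{2A}\ge1$.

Fix $\lambda\ne0$, let $\kappa=1/(128A|\lambda|)$, and take $\tilde f,\tilde\alpha$ from Lemma~\ref{lem:slope}(b). To check \eqref{eq:M1} for $\tilde f$, fix a pinning $\pi$ and a set $R\subseteq T$. For $i\in R$, let $I_i$ be the indicator of a value of $X_i$ with probability $p_i\le1/2$ (possibly zero), and let $L=\sum_{i\in R}I_i$. The function $L$ has a slope equal to $I_i$ on $R$ and to zero elsewhere. If $i\in R$ and $x_i\ne y_i$, then
\[
\tilde\alpha_i(x)+\kappa\big(I_i(x)-I_i(y)\big)=\tilde\alpha_i(x)+\kappa\big(2I_i(x)-1\big)\le2\kappa I_i(x).
\]
So $\tilde f+\kappa L$ has a slope equal to $2\kappa I_i$ on $R$ and to $\tilde\alpha_i$ elsewhere. Since $p_i\le2\Var_\pi X_i$,
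\begin{align*}
\cM_\pi(\tilde f)&\le2\cM_\pi(\tilde f+\kappa L)+2\kappa^2\cM_\pi(L)\\
&\le2A\sum_{i\notin R}\E_\pi\tilde\alpha_i^2+10A\kappa^2\sum_{i\in R}p_i
\le2A\sum_{i\notin R}\E_\pi\tilde\alpha_i^2+20A\kappa^2\sum_{i\in R}\Var_\pi X_i .
\end{align*}
Minimizing over $R$ gives \eqref{eq:M1} with $v_i=2A\tilde\alpha_i^2$ and $c^2=20A\kappa^2$. We have $20\eta c|\lambda|=20\sqrt{40}/128<1$. Theorem~\ref{thm:master} and \eqref{eq:approx} therefore give
\[
\psi_f(\lambda)\le16A\lambda^2+\frac{|\lambda|}{4\kappa}=48A\lambda^2 .
\]

\emph{Step 2: for general alphabets, if all restrictions of $\mu$ satisfy $\MD(A)$, then every such $f$ is $384A$-subgaussian.}

Encode $x$ by the binary vector $Y(x)$ with entries $Y_{ia}=\1\{x_i=a\}$, for $i\in T$ and $a\in\sX_i$. Each pinning of the law of $Y$ is the image $\pi'$ of a restriction $\pi$ of $\mu$. Fix $i$ and write $p_a=\pi\{X_i=a\}$. For all real $\ell_a$,
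\[
\Var_\pi\sum_a\ell_aY_{ia}=\frac12\sum_{a\ne a'}p_ap_{a'}(\ell_a-\ell_{a'})^2\le2\sum_a\ell_a^2\,p_a(1-p_a).
\]
So the law of $(Y_{ia})_a$ satisfies $\SI(2)$. For any function $F$ on the encoding cube, apply Lemma~\ref{lem:SI}(a) to $\E_\pi[F\circ Y|X_i]$ and sum over $i$. The result is $\cM_{\pi'}(F)\le2\cM_\pi(F\circ Y)$. A change of $x_i$ changes two entries of $Y$. Hence, if $\beta$ is a slope of $F$, then $\alpha_i(x)=(2\sum_a\beta_{ia}(Y(x))^2)^{1/2}$ is a slope of $F\circ Y$. It follows that $\pi'$ satisfies $\MD(4A)$.

Now let $f$ have a slope with $|\alpha|\le1$. Put $\beta_{ia}(x)=\alpha_i(x)\1\{x_i=a\}$ and
\[
F(y)\deq\max_x\{f(x)-\rho_{\beta(x)}(Y(x),y)\}.
\]
Since $\rho_{\beta(x)}(Y(x),Y(x'))=\rho_{\alpha(x)}(x,x')$, we have $F\circ Y=f$. By Lemma~\ref{lem:slope}(a), $F$ has a slope of norm at most one. Step~1, with $4A$ in place of $A$, proves the assertion.

\smallskip
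\emph{Step 3: tensorization.} Let $\pi$ be a restriction of $\mu$. Any restriction of $\pi^{\otimes N}$ is a product $\Pi=\pi_1\otimes\dots\otimes\pi_N$ of restrictions of $\mu$. Let $F:\sX^N\to\R$ have slope $\alpha$, and let $F_k:\sX\to\R$ be obtained by integrating out every block except the $k$th. Integrating the $k$th block of $\alpha$ in the same way gives a slope $\bar\alpha^{(k)}$ of $F_k$. By Jensen's inequality,
\[
\cM_\Pi(F)=\sum_k\cM_{\pi_k}(F_k)\le A\sum_k\E_{\pi_k}|\bar\alpha^{(k)}|^2\le A\,\E_\Pi|\alpha|^2 .
\]
So Step~2, or Step~1 in the binary case, applies to $\pi^{\otimes N}$ for every $N$. By Lemma~\ref{lem:gozlan}, $\pi$ satisfies $\TM(384A)$, and $\TM(96A)$ in the binary case.
\end{proof}

\subsection{Concentration inequalities via Markov kernels and Wasserstein matrices}

Some classes of measures on larger alphabets, such as uniform permutations, are closed under pinning but not under restriction. For these we use Theorem~\ref{thm:jumps}.

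\begin{theorem}\label{thm:pin}
Let the alphabets be finite, and suppose that every pinning of $\mu$ satisfies $\CP(P)$, where $P>0$.

{\rm(a)} If every nonzero probability $\pi\{X_i=a\}$ of every pinning $\pi$ is at least $b$, then $\mu$ satisfies $\TM(32P^2+3P/\sqrt b)$.

{\rm(b)} If $W\big(\pi(\cdot|X_i=a),\pi\big)\le J$ for every pinning $\pi$ and all $i,a$ with $\pi\{X_i=a\}>0$, then $\mu$ satisfies $\TM(32P^2+3P+2J)$.
\end{theorem}

\begin{proof}
All pinnings satisfy $\MD(A)$ with $A=2P^2$. This property passes to $\mu^{\otimes N}$ by the computation in Step~3 above, and the extra hypotheses in (a) and (b) clearly do too. By Lemma~\ref{lem:gozlan}, it is enough to deduce from these properties a subgaussian bound for every $f$ with a slope of norm at most one.

Let $J'=\sqrt{A/b}$ in case (a) and $J'=\max\{J,\sqrt A\}$ in case (b). Fix $\lambda\ne0$, let $\kappa=1/(4J'|\lambda|)$, and take $\tilde f,\tilde\alpha$ from Lemma~\ref{lem:slope}(b). We apply Theorem~\ref{thm:jumps} to $\tilde f$ with $v_i=A\tilde\alpha_i^2$, $c=\sqrt A\,\kappa$ and $B=J'\kappa$.

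To check (i), substitute into $\tilde f$ the constant values of the coordinates outside $T_\pi$. The new function equals $\tilde f$ $\pi$-a.s. It has a slope that vanishes outside $T_\pi$ and agrees $\pi$-a.s.\ with $\tilde\alpha$ on $T_\pi$, so $\MD(A)$ gives (i). Condition (ii) holds in case (a) because $b\,\xi_i^2\le\E_\pi\xi_i^2$ a.s. It holds in case (b) because $\tilde f$ is $\kappa$-Lipschitz with respect to $\rho$. Therefore
\[
\psi_f(\lambda)\le8A\lambda^2+\frac{|\lambda|}{4\kappa}=(8A+J')\lambda^2 .
\]
So $\mu$ satisfies $\TM(16A+2J')$, which implies both statements.
\end{proof}

The property $\CP$ can be obtained from any reversible Markov kernel that makes local moves. Let $Q$ be reversible with respect to $\pi$, with spectral gap at least $1-r$, and suppose that
\begin{equation}\label{eq:local}
\sum_yQ(x,y)\,\rho(x,y)\,\1\{x_i\ne y_i\}\le m
\qquad\text{for all $i$ and all $x$ in the support of $\pi$}.
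\end{equation}
If $\alpha$ is a slope of $f$, then $(f(x)-f(y))_+^2\le\rho(x,y)\sum_i\alpha_i(x)^2\1\{x_i\ne y_i\}$. Consequently,
\begin{equation}\label{eq:kernelCP}
\Var_\pi f\le\frac1{1-r}\sum_{x,y}\pi(x)Q(x,y)\big(f(x)-f(y)\big)_+^2\le\frac m{1-r}\,\E_\pi|\alpha|^2 .
\end{equation}

For example, a pinning of a uniform permutation is a uniform permutation of some number $k$ of symbols. For $k\ge2$, random transpositions have gap $2/k$ \cite{DS81} and satisfy \eqref{eq:local} with $m=4/k$. Theorem~\ref{thm:pin}(b) applies with $P=J=2$, and it recovers Talagrand's inequality on the symmetric group \cite{Tal95} up to the value of the constant.

Kontorovich and Raginsky \cite[Section~6]{KR17} asked whether concentration can be derived from a Wasserstein matrix of a freely chosen kernel that preserves $\mu$. Recall that a nonnegative matrix $H$ is a \emph{Wasserstein matrix} for $Q$ if $\bdelta(Qf)\le H\bdelta(f)$ coordinatewise for all $f$. The next result answers their question for reversible kernels that are available under every pinning. Its conclusion includes the bounds \eqref{eq:tails} of Samson's type, which they also sought.

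\begin{corollary}
Let $m>0$ and $r<1$, and put $P=m/(1-r)$. Suppose that each pinning $\pi$ of $\mu$, viewed as a measure on the unpinned coordinates, is reversible for a Markov kernel $Q$ on those coordinates that satisfies \eqref{eq:local} and has a Wasserstein matrix $H$.

{\rm(a)} In the binary case, if each $H$ has spectral radius at most $r$, then $\mu$ satisfies $\TM(192P^2)$.

{\rm(b)} For any finite alphabets, if each $H$ has row sums at most $r$, then $\mu$ satisfies $\TM(32P^2+5P)$.
\end{corollary}

\begin{proof}
In both cases $H$ has spectral radius at most $r$, and the total oscillation of $Q^kf$ is at most the sum of the entries of $H^k\bdelta(f)$. So every eigenvalue of $Q$ on the centered functions in $L^2(\pi)$ has modulus at most $r$. By \eqref{eq:kernelCP}, all pinnings satisfy $\CP(P)$. Part (a) now follows from Theorem~\ref{thm:equiv}.

For (b) we use the Poisson equation, as in \cite{Cha05,Liu21}. Let $f$ be $1$-Lipschitz with respect to $\rho$, with $\E_\pi f=0$. Then $Q^kf$ is $r^k$-Lipschitz and centered. So $h=\sum_{k\ge0}Q^kf$ is well defined, is $(1-r)^{-1}$-Lipschitz, and satisfies $h-Qh=f$. Hence
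\[
\E_\pi\big[f\,\1\{X_i=a\}\big]=\sum_{x:\,x_i=a}\ \sum_y\pi(x)Q(x,y)\big(h(x)-h(y)\big).
\]
The terms with $y_i=a$ cancel by reversibility. By \eqref{eq:local}, the others add up to at most $P\,\pi\{X_i=a\}$. Kantorovich--Rubinstein duality gives $W(\pi(\cdot|X_i=a),\pi)\le P$, and Theorem~\ref{thm:pin}(b) applies with $J=P$.
\end{proof}

\section{Open questions}\label{sec:open}

For classes of measures closed under restriction, our results reduce Marton's inequality to an estimate of second moments. We have not been able to settle the following points.

\begin{itemize}
\item \textbf{Pinnings on larger alphabets.} Suppose that all pinnings of $\mu$ satisfy $\ES(K)$, but that the alphabets have three or more letters. Does $\mu$ satisfy $\TM(S)$ with $S$ depending only on $K$? Our arguments need either all restrictions or one of the extra hypotheses of Theorem~\ref{thm:pin}. The obstacle is a coordinate with two common values and a third that is rare and influential, since a pinning cannot reveal only part of a coordinate.

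\item \textbf{The quadratic loss.} Theorem~\ref{thm:equiv} places $S$ between $P$ and a multiple of $P^2$. The square appears because the variance inequality is used twice, once for $f$ and once for linear functions. Is $S$ bounded by a constant multiple of $P$?

\item \textbf{Tensorization of entropy.} In Example~\ref{ex:queue}, some marginals are exponentially small. Suppose instead that all pinnings satisfy $\ES(K)$ and have their nonzero marginals bounded below. For pairwise interactions, entropy then tensorizes with a dimension-free constant \cite{GP27}. We do not know whether this remains true for arbitrary measures.
\end{itemize}

\end{document}
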